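# Fixed-charge transportation on a path: LP formulations of almost linear size and a superlinear lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van Vyve gave linear programming extended formulations of size $O(n^2)$ for the fixed-charge transportation problem on a path with $n$ edges. We determine how far this exponent can be lowered when size is the number of inequalities.

For arbitrary nonnegative real capacities on the nodes and edges, we show that the convex hull of feasible solutions has an exact extended formulation of size $n\,2^{O((\log n)^{2/3})}=n^{1+o(1)}$. We also give instances with integer capacities at most $n/4$ for which every extended formulation has size $\Omega(n\log n)$. The optimal exponent is therefore 1, but linear size is impossible. Both bounds come from one family of matrices, which we factorize with the help of Behrend's sphere construction. The upper bound is asymptotic, and we do not claim it for the number of nonzero coefficients.

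**Keywords:** mixed-integer programming, transportation, extended formulation, extension complexity, nonnegative rank.

**MSC Classification:** 90C11, 90C57, 52B12, 15A23

## 1 Introduction

In the fixed-charge transportation problem on a path (FCTP), depots and clients alternate along the nodes $0,\dots,n$. Edge $i$ joins nodes $i-1$ and $i$, and it can carry a flow $x_i$ only if its setup variable $y_i$ equals 1. Given node capacities $a_i\ge0$ and edge capacities $b_i\ge 0$, the feasible set $X$ is defined by

$$
\begin{aligned}
&x_i+x_{i+1}\le a_i, && i=0,\dots,n,\\
&x_0=x_{n+1}=0,\\
&0\le x_i\le b_iy_i,\quad y_i\in\{0,1\}, && i=1,\dots,n.
\end{aligned}
$$

Van Vyve [VV10, VV13] studied this set for $b_i=\min(a_{i-1},a_i)$. He described $\operatorname{conv}(X)$ by the path-modular inequalities and gave extended formulations of size $O(n^2)$, specializing the network formulations of Conforti et al. [CDSEW09]. Angulo and Van Vyve [AVV17] later gave formulations of pseudo-polynomial size for trees. To our knowledge, $O(n^2)$ is the best published bound for paths that is independent of the capacities, and no superlinear lower bound has been published.

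The quadratic bound is natural, since each of the $n$ flows can take $\Omega(n)$ values at extreme points. It is nevertheless far from optimal. Let $\operatorname{xc}(P)$ be the least number of inequalities in a linear extended formulation of a polytope $P$. We prove that

$$
\Omega(n\log n)\ \le\ \max_{a,b}\ \operatorname{xc}(\operatorname{conv}(X))\ \le\ n\,2^{O((\log n)^{2/3})}.
$$

The lower bound holds already for $b_i=\min(a_{i-1},a_i)$. The upper bound needs no assumption on the magnitude or the rationality of the data.

The closest earlier technique is that of Shitov [Shi14] and of Kwan, Sauermann and Zhao [KSZ22] for low-dimensional polytopes. Well-separated blocks of a slack matrix share rank-one terms, and the large entries between the blocks absorb the resulting error. We apply this idea at many scales. For general capacities the blocks that share a term are not copies of one another, and this creates errors between scales. Our main new step cancels these errors by using two different systems of sharing, built from the sphere argument of Behrend [Beh46].

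Section 2 collects basic tools and introduces the quadrant matrix. Section 3 finds this matrix inside FCTP and proves the lower bound. Section 4 shows, conversely, that a factorization of the quadrant matrix yields a formulation of FCTP. Section 5 partitions an arbitrary finite set of reals into separated blocks. Section 6 uses these blocks to prove the upper bound. We close with open questions.

**Notation.** We write $[k,l]=\{k,\dots,l\}$ and $z^+=\max(z,0)$, and $\mathbf 1(\cdot)$ is the indicator of a condition. Logarithms are in base 2 and norms are Euclidean. A *rectangle* is the product of a set of rows and a set of columns. The nonnegative rank $\operatorname{rk}_+A$ is the least number of nonnegative rank-one matrices that sum to $A$. A bound on $\operatorname{rk}_+A$ includes the assertion that $A\ge0$. All implied constants are absolute.

## 2 Building blocks: nonnegative factorizations

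A *slack matrix* of a polytope $P$ records the slacks of finitely many valid inequalities at finitely many points of $P$.

**Proposition 1 (Yannakakis [Yan91])** *Every slack matrix $A$ of $P$ satisfies $\operatorname{rk}_+A\le \operatorname{xc}(P)+1$. If the inequalities describe $P$ and the points include all its extreme points, then $\operatorname{xc}(P)\le\operatorname{rk}_+A$.*

The following decomposition is standard.

**Lemma 2** *Let each row $\xi$ and each column $\eta$ of a matrix carry a value $f(\cdot)$ from a totally ordered set of size $D$. Each of the sets $\{f(\xi)>f(\eta)\}$ and $\{f(\xi)\ge f(\eta)\}$ is a disjoint union of at most $2D$ rectangles, with every row and column in at most $\lceil\log D\rceil+1$ of them.*

**Proof.** Split the values into two halves. Take the rectangle formed by the rows in the upper half and the columns in the lower half, and recurse in both halves. For the weak inequality, add one rectangle per value. ∎

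The next lemma shows that a positive rank-one matrix can absorb an error of low rank.

**Lemma 3** *Let $A(\xi,\eta)=\langle f(\xi),g(\eta)\rangle$ with $f(\xi),g(\eta)\in\mathbb R^d$. Suppose that $\|f(\xi)\|\le\alpha(\xi)$ and $\|g(\eta)\|\le\beta(\eta)$, where $\alpha,\beta>0$. Then the matrix $2\alpha(\xi)\beta(\eta)+A(\xi,\eta)$ has nonnegative rank $O(d)$.*

**Proof.** Ben-Tal and Nemirovski [BTN01] construct a polytope $P\subset\mathbb R^d$ with $\operatorname{xc}(P)=O(d)$ that lies between the balls of radius 1 and 2 centred at the origin. The points $f(\xi)/\alpha(\xi)$ belong to $P$, and the inequalities $2+\langle\,\cdot\,,g(\eta)/\beta(\eta)\rangle\ge0$ are valid for $P$. Apply Proposition 1 and rescale. ∎

For reals $c_1<\dots<c_N$, the *quadrant matrix* $S$ of order $N$ has rows $(j,r)\in[1,N]^2$, columns $(k,p)\in[1,N]^2$, and entries

$$
S(j,r;k,p)=\begin{cases}(c_j-c_k)^+&\text{if } r\ge p,\\ (c_k-c_j)^+&\text{if } r<p.\end{cases}
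$$

Equivalently,

$$
S(j,r;k,p)=(c_j-c_k)\big(\mathbf 1(j>k)-\mathbf 1(r<p)\big).\tag{1}
$$

Let $\omega(N)\ge1$ be the least number such that every quadrant matrix of order $N'\le N$ has nonnegative rank at most $N'\omega(N)$.

## 3 A superlinear lower bound

**Proposition 4** *Let $n\ge4$, $N=\lfloor n/4\rfloor$, $a_i=\min(\lfloor i/2\rfloor+1,N)$ and $b_i=\min(a_{i-1},a_i)$. Then $\operatorname{xc}(\operatorname{conv}(X))\ge N\log N-1$.*

**Proof.** Consider the face $F$ of $\operatorname{conv}(X)$ on which $x_{2t-1}+x_{2t}=\min(t,N)$ for all $t\in[1,2N]$. Since $F$ is obtained by adding equations, $\operatorname{xc}(F)\le\operatorname{xc}(\operatorname{conv}(X))$.

On $F\cap X$, the constraints of the even nodes give $x_2\le x_4\le\dots\le x_{4N}$. Moreover, $y_{2t-1}=0$ forces $x_{2t}=\min(t,N)$. For $j,r\in[1,N]$, the mixing inequality (see [GP01])

$$
x_{2(N+r)}\ \ge\ \sum_{t=1}^{j}(1-y_{2t-1})+(N-j)(1-y_{2(N+r)-1})\tag{2}
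$$

is therefore valid for $F$. Indeed, if $y_{2(N+r)-1}=0$, the left side equals $N$. Otherwise the right side is zero or at most the largest $t\le j$ with $y_{2t-1}=0$, and for this $t$ we have $t=x_{2t}\le x_{2(N+r)}$.

For $k,p\in[1,N]$, define a point of $F\cap X$ as follows. For $t\in[1,2N]$, put $x_{2t}=\min(t,k)$ if $t<N+p$ and $x_{2t}=N$ otherwise, and put $y_{2t-1}=0$ if $t\le k$ or $t\ge N+p$. All other setup variables equal 1, and $x_i=0$ for $i>4N$. The slack of (2) at this point is $(j-k)^+$ if $r\ge p$, and $(k-j)^+$ if $r<p$. Hence the quadrant matrix $S$ with $c_j=j$ is a slack matrix of $F$.

The supports of the terms of a nonnegative factorization of $S$ are rectangles that lie in the support of $S$ and cover it. For such a rectangle $R$, let $J_r^R$ be the set of $j$ for which $(j,r)$ is a row of $R$, and let $K^R_r$ be the set of $k$ for which $(k,r)$ is a column. If one of these two sets is empty, replace both by the empty set.

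Since $S>0$ on $R$, we have $K_r^R<J^R_r<K^R_{r'}<J^R_{r'}$ elementwise whenever $r<r'$ and the sets are nonempty. Thus

$$\sum_r\big(|J^R_r|+|K^R_r|\big)\le N\quad\text{for every }R.\tag{3}$$

Now fix $r$. We use an argument of Hansel [Han64]. Every pair $k<j$ has $k\in K_r^R$ and $j\in J_r^R$ for some $R$. Independently for each $R$, choose one of these two sets at random and delete its elements from $[1,N]$. At most one element survives. If $j$ lies in $d_j$ of the sets, this gives $\sum_j2^{-d_j}\le1$. By convexity,

$$\sum_R\big(|J^R_r|+|K^R_r|\big)=\sum_jd_j\ge N\log N.$$

Summing over $r$ and using (3), there are at least $N\log N$ rectangles. Proposition 1 completes the proof. ∎

## 4 Extreme solutions and reduction to the quadrant matrix

In this section we bound $\operatorname{xc}(\operatorname{conv}(X))$ in terms of $\omega$. The quadrant matrix enters through the following lemma.

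**Lemma 5** *Let $k$ and $p$ each range over at most $N$ consecutive integers, and fix reals $c_k$. Consider a nonnegative matrix with columns $(k,p)$ in which every row has the form $\alpha_k+\beta_p+c_km_p$, where $\alpha,\beta,m$ depend on the row and $m_p$ is nondecreasing in $p$. Its nonnegative rank is at most $3N\omega(N)$.*

**Proof.** Fix a row. Put $f(m)=\max_k(-\alpha_k-c_km)$ and $g_k(p)=\alpha_k+c_km_p+f(m_p)$. Then $\beta_p\ge f(m_p)$ and $g_k(p)\ge0$.

Let $\delta_r=m_{r+1}-m_r$. For $\delta_r>0$, write $f(m_{r+1})-f(m_r)=-\delta_r\theta_r$. Since $f$ is convex, the $\theta_r$ are nonincreasing and lie between $\min c$ and $\max c$. Among the increments $g_k(r+1)-g_k(r)=\delta_r(c_k-\theta_r)$, the negative ones therefore precede the positive ones. Omitting the terms with $\delta_r=0$, the entry in column $(k,p)$ equals

$$
\big(\beta_p-f(m_p)\big)+\min_r g_k(r)+\sum_{r\ge p}\delta_r(\theta_r-c_k)^++\sum_{r<p}\delta_r(c_k-\theta_r)^+ .
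$$

The first two terms contribute at most $2N$ to the nonnegative rank. Each $\theta_r$ is a convex combination of at most two consecutive values of $c$. So the coefficient of $\delta_r$, as a function of $(k,p)$, is the same convex combination of rows of a fixed quadrant matrix of order $N$. ∎

We next change variables, using the alternation of signs from [CDSEW09, VV10]. Put $\varepsilon_i=(-1)^i$, $o_0=0$ and $o_{i+1}=o_i+\varepsilon_ia_i$. The *height* of edge $i\in[0,n+1]$ is $u_i=o_i+\varepsilon_ix_i$. The slack $s_p=a_p-x_p-x_{p+1}$ of node $p$ then satisfies

$$u_{p+1}-u_p=\varepsilon_ps_p.$$

The bounds on $x_i$ say that $u_i\in W_i=\operatorname{conv}\{o_i,o_i+\varepsilon_ib_i\}$. Here the dummy edges $0$ and $n+1$ are incident to nodes $0$ and $n$, and $b_0=b_{n+1}=0$. For two nodes $i,i'$, let $W(i,i')$ be the intersection of the intervals $W_l$ over the edges $l$ between them, with $W(i,i)=\mathbb R$.

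**Example 1** *For the instance $a=(5,8,6,5,7,6,3)$ of [VV10], we get $o=(0,5,-3,3,-2,5,-1,2)$. The flow $x=(0,6,0,5,2,3)$ has heights $u=(0,5,3,3,3,3,2,2)$. The height changes exactly at the unsaturated nodes $0$, $1$ and $5$.*

Call the median of $[0,n]$ a *hub* of every node in $[0,n]$. Remove it and repeat in the two remaining intervals. This gives the following properties.

- Each node has $O(\log n)$ hubs, including itself.
- Any two nodes $i\le i'$ have a common hub in $[i,i']$.
- A hub $\mu$ of $i$ is also a hub of every node between $\mu$ and $i$.

We build a network whose vertices, called *states*, are pairs of a node and a height. For each node $i$ and each hub $\mu$ of $i$, we include

- the states $(\mu,z)$, where $z$ is an endpoint of $W_i$ or $W_{i+1}$;
- the states $(i,z)$, where $z$ is an endpoint of $W(\mu,i)$, if it has any.

There are $O(n\log n)$ states. The source is $(0,o_0)$ and the sink is $(n,o_{n+1})$. For each edge $i\in[1,n]$ there is a *closing arc* from $(i-1,o_i)$ to $(i,o_i)$. For distinct states $\sigma=(i,z)$ and $\sigma'=(i',z')$, there is also an arc $(\sigma,p,\sigma')$, called a *move*, whenever

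$$
i\le p\le i',\qquad \varepsilon_p(z'-z)\ge0,\qquad z,z'\in W(i,i').\tag{4}
$$

A move crosses the edges from node $i$ to node $p$ at height $z$, and those from $p$ to $i'$ at height $z'$. The network is acyclic.

A source–sink path crosses each edge once and so defines heights $u_i\in W_i$. The resulting slack $s_p$ is the sum of $|z'-z|$ over the moves of the path with middle node $p$. Setting $y_i=0$ exactly for the closing arcs on the path gives a point of $X$.

**Lemma 6** *Every extreme point of $\operatorname{conv}(X)$ is given by a source–sink path.*

**Proof.** Call edge $i$ *pinned* if $u_i$ is an endpoint of $W_i$. The dummy edges and the edges with $y_i=0$ are pinned. A pinned edge in $[1,n]$ can be crossed by its closing arc if $y_i=0$, and by a move at constant height otherwise.

Let $k<k'$ be consecutive pinned edges, with heights $z$ and $z'$. As in [VV10, Section 5], at most one node of $[k,k'-1]$ has positive slack. Otherwise the heights of all edges between two such nodes could be shifted slightly in both directions. Let $p$ be this node, or any node of $[k,k'-1]$ if there is none.

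It remains to join $(k,z)$ to $(k'-1,z')$, changing height only at $p$. Choose a common hub $\mu\in[k,p]$ of $k$ and $p$, and a common hub $\mu'\in[p,k'-1]$ of $p$ and $k'-1$. Moves at constant height join $(k,z)$ to $(\mu,z)$, and $(\mu',z')$ to $(k'-1,z')$. Here and below, a step between equal states is omitted. Note that $z\in W(\mu,p)$ and $z'\in W(p,\mu')$.

Suppose first that no state $(p,\zeta)$ has $\zeta\in\operatorname{conv}\{z,z'\}$. Then neither $W(\mu,p)$ nor $W(p,\mu')$ has an endpoint in this segment, so both contain it. Hence $((\mu,z),p,(\mu',z'))$ is a move.

Otherwise, among these states let $(p,\zeta)$ be the one closest to height $z$, and $(p,\zeta')$ the one closest to $z'$. By the same reasoning, $\zeta\in W(\mu,p)$ and $\zeta'\in W(p,\mu')$. We then pass through $(\mu,z),(p,\zeta),(p,\zeta'),(\mu',z')$ by moves with middle node $p$. ∎

**Proposition 7** *For all $a,b\ge0$ and $n\ge 2$, we have $\operatorname{xc}(\operatorname{conv}(X))=O(n\log^7n)\cdot\omega(N)$ for some $N=O(n\log n)$.*

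**Proof.** Delete the states that lie on no source–sink path, and let $N$ be the number of remaining states. Since $x$ is an affine function of $s$, each inequality in a description of $\operatorname{conv}(X)$ can be written as

$$\sum_pA_ps_p+\sum_{i=1}^nB_i(1-y_i)\ge B_0.$$

Give each move the length $A_p|z'-z|$ and each closing arc the length $B_i$. Let $V(\sigma)$ be the distance from the source to $\sigma$. The *reduced length* of an arc from $\sigma$ to $\sigma'$ is its length plus $V(\sigma)-V(\sigma')$, and it is nonnegative.

The slack of the inequality at the point given by a path is $V(\text{sink})-B_0\ge0$ plus the sum of the reduced lengths on the path. There are only $n$ closing arcs. By Proposition 1 and Lemma 6, it thus suffices to factorize the matrix of reduced lengths whose rows are the inequalities and whose columns are the moves.

Classify the moves by the sign $\varepsilon=\varepsilon_p$, by a common hub $\mu\in[i,i']$ of $i$ and $i'$, and by whether $p\ge\mu$ or $p\le\mu$. Fix $\varepsilon$ and $\mu$, and consider the case $p\ge\mu$.

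The possible tails are the states $(i,z)$ with hub $\mu\ge i$ and $z\in W(i,\mu)$. The possible heads are the states $(i',z')$ with hub $\mu\le i'$ and $z'\in W(\mu,i')$, for which $[\mu,i']$ contains a node of sign $\varepsilon$. The remaining conditions in (4) are

$$\varepsilon z\le\varepsilon z',\qquad z'\in W(i,\mu),\qquad z\in W(\mu,i').$$

These are at most five comparisons between a number attached to the tail and a number attached to the head. By five applications of Lemma 2, the pairs that satisfy them form a union of rectangles $\Sigma\times\Sigma'$, with each state in $O(\log^5n)$ rectangles.

For a set $I$ of nodes, put $A(I)=\min\{A_p:p\in I,\ \varepsilon_p=\varepsilon\}$. The reduced length of $(\sigma,p,\sigma')$ equals

$$
\Big(V(\sigma)-V(\sigma')+A([\mu,i'])\,\varepsilon(z'-z)\Big)+\big(A_p-A([\mu,i'])\big)\,|z'-z|.\tag{5}
$$

The first term is nonnegative on $\Sigma\times\Sigma'$, because it is the reduced length of a move, or zero if $\sigma=\sigma'$. It has the form required by Lemma 5, with $c_\sigma=\varepsilon z$, $m_{\sigma'}=-A([\mu,i'])$ and the heads sorted by $i'$. Its nonnegative rank is therefore at most $3(|\Sigma|+|\Sigma'|)\,\omega(N)$. Summing over all rectangles, hubs and signs gives $O(N\log^6n)\,\omega(N)$.

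For the second term of (5), write

$$
A_p-A([\mu,i'])=\big(A_p-A([\mu,p])\big)+\sum_{t=p+1}^{i'}\big(A([\mu,t-1])-A([\mu,t])\big).
$$

Each bracket is a nonnegative function of the row, indexed by a sign, a node and one of its hubs. Hence the second terms of all classes together have nonnegative rank $O(n\log n)$.

The case $p\le\mu$ is symmetric, with $[i,\mu]$ in place of $[\mu,i']$. There Lemma 5 is applied with $c_{\sigma'}=\varepsilon z'$, $m_\sigma=A([i,\mu])$ and the tails sorted by $i$. ∎

## 5 Separated blocks of real numbers

We would like to cut $c_1,\dots,c_N$ into blocks that are short compared with the distances between them. This is impossible for a rapidly growing sequence, but it becomes possible after the points are weighted.

A *frame* is a set $\pi=\{t,t'\}$ of two reals $t<t'$. Define

$$
v_\pi(c)=\frac{(c-t',\ c-t)}{\sqrt{t'-t}},\qquad \rho_\pi(c)=\frac{|c-t|+|c-t'|}{\sqrt{t'-t}}.
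$$

Then $\det(v_\pi(c),v_\pi(c'))=c-c'$ and $\|v_\pi(c)\|\le\rho_\pi(c)$. In particular, $|c-c'|\le\rho_\pi(c)\rho_\pi(c')$. The next proposition reverses this inequality between blocks. The count of blocks is a one-dimensional relative of the linear bound for well-separated pair decompositions [CK95].

**Proposition 8** *Let $C\subset\mathbb R$ be finite and nonempty, let $\pi$ be a frame, let $m\ge2$ be an integer, and let $K\ge1$. Then $C$ can be partitioned into at most $64m$ blocks of at most $\lceil|C|/m\rceil$ consecutive elements. Each block $B$ can be given a frame, with weight function $\rho_B$, and one of $O(K)$ colours, so that:*

*(i) $\rho_B$ is affine on $\operatorname{conv}(B)$, and $\rho_B\le4\rho_\pi$ on $B$;*

*(ii) if $B\ne B'$ have the same colour, then $|c-c'|\ge K\rho_B(c)\rho_{B'}(c')$ for all $c\in B$ and $c'\in B'$.*

**Proof.** *The blocks.* Choose at most $m-1$ points outside $C$ that cut $C$ into parts of size at most $\lceil|C|/m\rceil$. Add the two points of $\pi$, a point below $\min C$ and a point above $\max C$. Call the resulting set $T$, so that $|T|\le m+3$. For $t\in T$, let

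$$\Sigma(t)=\{\lfloor\log|t'-t|\rfloor:\ t'\in T,\ t'\neq t\}.$$

For $c\in C$, let $t$ be a nearest point of $T$, and let $e=|c-t|$. The *side* of $c$ is right if $c\ge t$ and left otherwise. Let $s$ be the smallest element of $\Sigma(t)$ that minimizes $\max(e2^{-s/2},2^{s/2})$. For $e>0$ this is an element nearest to $\log e$, and $s$ is nondecreasing in $e$.

A block consists of all points with the same $t$, side and $s$. Its elements are consecutive and lie in one part. Its frame consists of $t$ and a point $t'\in T$ with $2^s\le|t'-t|<2^{s+1}$. No point of $T$ is interior to $\operatorname{conv}(B)$, so $\rho_B$ is affine there.

We have $\rho_B(c)\le2e2^{-s/2}+\sqrt2\cdot2^{s/2}$. By the choice of $s$,

$$\rho_B(c)\le4\max(e2^{-s'/2},2^{s'/2})\quad\text{for all }s'\in\Sigma(t).\tag{6}$$

Let $\pi'=\{t_1,t_2\}\subseteq T$ be a frame. Put $\delta=t_2-t_1$ and $\ell=|c-t_1|+|c-t_2|\ge\max(\delta,2e)$. Both points of $\pi'$ are within distance $\ell$ of $t$, and one of them is at distance at least $\delta/2$. So some $s'\in\Sigma(t)$ satisfies $\delta/4\le2^{s'}\le\ell$, and (6) gives

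$$\rho_B(c)\le4\ell/\sqrt\delta=4\rho_{\pi'}(c).\tag{7}$$

This proves (i). By symmetry, we treat only right blocks from now on.

*The number of blocks.* Consider a right block with parameters $t,s$, and let $w$ be the distance from $t$ to its successor in $T$. Then $e\le w/2<2^{\lfloor\log w\rfloor}$, which implies $2^s\le w$. Hence, if there are $n_s$ right blocks with a given $s$, their points $t$ are at least $2^s$ apart.

It follows that each real number lies in at most four of the segments spanned by their frames. Each such segment has length at least $2^s$ and is a union of gaps of $T$ shorter than $2^{s+1}$. Letting $g$ run over the gap lengths of $T$, we obtain

$$\sum_sn_s\le4\sum_g\ \sum_{s:\,2^{s+1}>g}g2^{-s}\le16(m+2)\le32m.$$

*A weak separation.* Divide the right blocks into two classes by the parity of the position of $s$ in the sorted set $\Sigma(t)$. We claim that distinct blocks $B,\tilde B$ of one class satisfy

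$$\rho_B(c)\rho_{\tilde B}(\tilde c)\le32\,|c-\tilde c|\qquad(c\in B,\ \tilde c\in\tilde B).\tag{8}$$

If $t<\tilde t$, put $\delta=\tilde t-t$ and $\pi'=\{t,\tilde t\}$. Since $e\le\delta/2$, we have $\rho_{\pi'}(c)\rho_{\pi'}(\tilde c)=\delta+2\tilde e\le2(\tilde c-c)$. Now apply (7) twice.

If $t=\tilde t$ and $s<\tilde s$, there is $s'\in\Sigma(t)$ with $s<s'<\tilde s$. Then $e\le2^{s'-1/2}$ and $\tilde e\ge2^{s'+1/2}$. By (6), the left side of (8) is at most $16\tilde e\le32(\tilde e-e)$. This proves the claim.

*The colours.* Fix a class. Form a graph on the first and last elements of its blocks, joining $c\in B$ to $c'\in B'\neq B$ if $|c-c'|<K\rho_B(c)\rho_{B'}(c')$. Both sides are affine in each argument on $\operatorname{conv}(B)\times\operatorname{conv}(B')$. Two blocks not joined by an edge therefore satisfy the inequality in (ii).

Put $\varphi(c)=(c,1)/\rho_B(c)\in\mathbb R^2$. Adjacent vertices have $|\det(\varphi(c),\varphi(c'))|<K$. By (8), this quantity is at least $1/32$ for any two vertices in different blocks.

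In any nonempty set of vertices, choose $c$ with $\|\varphi(c)\|$ largest. The vectors of its neighbours in the set lie in a box of area $4K$ centred at the origin. Take the neighbours that are first elements of their blocks, in angular order. Consecutive ones span with the origin triangles of area at least $1/64$ with disjoint interiors. So there are at most $256K+1$ of them, and the same holds for last elements.

Consequently, any $q$ blocks span $O(Kq)$ edges. Every nonempty family of blocks thus contains a block joined to only $O(K)$ others in the family, and greedy colouring uses $O(K)$ colours. Use disjoint colours for the two classes on each of the two sides. ∎

## 6 Formulations of almost linear size

We now factorize a quadrant matrix $S$ of order $N\ge2$. Set

$$
h=\lceil(\log N)^{1/3}\rceil,\quad m=\lceil N^{1/h}\rceil,\quad M=64m,\quad \gamma=\lceil h\log M\rceil+1,\quad K_i=6\gamma\,13^{h-i}.
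$$

Note that $\log M=O(h^2)$ and $M^h\le128^hN$. Rows are written $\xi=(j,r)$ and columns $\eta=(k,p)$. **All products of matrices in this section are entrywise.**

At level 0 there is the single block $\{c_1,\dots,c_N\}$, with an arbitrary frame. For $i\in[1,h]$, obtain the blocks of level $i$ by applying Proposition 8 to each block of level $i-1$ and its frame, with $K=2\cdot16^hK_1$. The blocks of level $h$ are singletons, and a common set of $2^{O(h)}$ colours suffices.

If $c_j$ lies in a block of level $i$ with frame $\pi$, put $v_i(j)=v_\pi(c_j)$ and $\rho_i(j)=4^{h-i}\rho_\pi(c_j)$. Let $\chi_i(j)$ be the colour of this block. The following properties hold.

- (a) $\|v_i(j)\|\le\rho_i(j)$, and $\rho_i(j)$ is nonincreasing in $i$.
- (b) Within a block of level $i$, $\det(v_i(j),v_i(k))=c_j-c_k$ and $|c_j-c_k|\le\rho_i(j)\rho_i(k)$. For $i\ge1$, $\rho_i(j)$ is an affine function of $c_j$ on the block.
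- (c) If $c_j$ and $c_k$ lie in different blocks of level $i$ with the same parent and the same colour, then $|c_j-c_k|\ge2K_i\rho_i(j)\rho_i(k)$.

Number the children of each block from left to right. This represents $j$ by digits $j_1,\dots,j_h\in[0,M-1]$, and we put $j_0=0$. Let $r_1,\dots,r_h$ be the base-$M$ digits of $r-1$. Both representations turn the natural order into the lexicographic order.

Write $\xi\equiv_i\eta$ if $j_s=k_s$ and $r_s=p_s$ for all $s\in[1,i]$. The classes of $\equiv_i$ are the *squares* of level $i$. There are up to $M^{2i}$ of them, and we shall group them into about $M^i$ classes that share rank-one terms.

### 6.1 Two ways of grouping the squares

Let $\nu=\lceil\sqrt{\log 2M}\,\rceil=O(h)$, and fix an injection $\psi$ of $[-M,M-1]$ into $[0,2^\nu-1]^\nu$. For $i\in[1,h]$, put $\delta_i=r_i-j_i$ and define two *labels*

$$
\lambda_i^\pm(\xi)=\Big(\chi_i(j),\ \ \|\psi(\delta_i)\|^2,\ \ \psi(j_{i-1})\pm\psi(\delta_i)\Big).
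$$

They are constant on squares of level $i$. Since $2^{\nu^2}\le2M\cdot4^\nu$, each label takes at most $L$ values, where $M\le L=M2^{O(h)}$. For either sign, we have:

- (d) If $\xi\equiv_{i-1}\eta$, then $\lambda_i^\pm(\xi)=\lambda_i^\pm(\eta)$ if and only if $\xi$ and $\eta$ have the same $\chi_i$ and the same $\delta_i$.

Write $\xi\sim_i^\pm\eta$ if $\lambda^\pm_s(\xi)=\lambda^\pm_s(\eta)$ for all $s\in[1,i]$. Write $\xi\approx_i^\pm\eta$ if in addition $j_i=k_i$. These equivalence relations have at most $L^i$ and $ML^i$ classes, respectively.

**Lemma 9** *Let $i\in[1,h]$ and $\xi\approx_i^-\zeta\approx_i^+\eta$, with $\xi\not\equiv_i\zeta$. Let $s$ be the least level with $\xi\not\equiv_s\zeta$. Then $s<i$, $\xi\sim_s^+\eta$ and $j_s\ne k_s$. The same holds with the two signs exchanged.*

**Proof.** Let $l_s$ be the $s$-th digit of the first coordinate of $\zeta$. Since $\xi\equiv_{s-1}\zeta$, property (d) shows that $\xi$ and $\zeta$ have the same $\chi_s$ and $\delta_s$. Hence $\xi\sim_s^+\zeta\sim_s^+\eta$. Also $j_s\ne l_s$, because otherwise $\xi\equiv_s\zeta$. As $\xi\approx_i^-\zeta$, this forces $s<i$.

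Suppose that $j_s=k_s$. Put $v=\psi(j_s)-\psi(l_s)\neq0$ and $w=\psi(\delta_{s+1}(\zeta))$. The third components of the labels of level $s+1$ give

$$\psi(\delta_{s+1}(\xi))=w+v,\qquad\psi(\delta_{s+1}(\eta))=w-v.$$

The second components give $\|w+v\|=\|w\|=\|w-v\|$. This is impossible for $v\neq0$. Exchanging the signs only exchanges $w+v$ and $w-v$. ∎

Taking $\eta=\xi$ shows that a class of $\approx_i^-$ and a class of $\approx_i^+$ have at most one square of level $i$ in common.

Define the matrices

$$
\Lambda_i^\pm=\mathbf 1\big(\lambda_i^\pm(\xi)=\lambda_i^\pm(\eta)\big),\qquad P_i^\pm=\mathbf 1(\xi\sim_i^\pm\eta),\qquad E_i=\mathbf 1(j_i=k_i),
$$

$$
\Gamma_i=(1-E_i)\,\rho_i(j)\rho_i(k),\qquad R_i^\pm=P_i^\pm\Gamma_i,\qquad R_i=R_i^++R_i^-.
$$

Thus $P_0^\pm=1$ and $P_i^\pm=P_{i-1}^\pm\Lambda_i^\pm$. Fixing $k_i$ and the $\sim_i^\pm$-class of $\eta$ partitions the support of $R_i^\pm$ into at most $ML^i$ *basic rectangles*. On each of them, $R_i^\pm$ equals the rank-one matrix $\rho_i(j)\rho_i(k)$. We shall set aside multiples of the $R_i$ to absorb errors.

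### 6.2 Cancelling errors

A matrix is *$(d,w)$-tame at level $i$* if it equals $\langle f(\xi),g(\eta)\rangle$ for vectors in $\mathbb R^d$ with

$$\|f(\xi)\|\le\sqrt w\,\rho_i(j),\qquad\|g(\eta)\|\le\sqrt w\,\rho_i(k).$$

Under sums and differences, the parameters $d$ and $w$ add. Multiplication by $\Lambda_s^\pm$ multiplies $d$ by $L$ and preserves $w$, as one sees by tensoring with unit vectors. By (a), a matrix that is tame at level $i$ is tame at every level $s\le i$, with the same parameters.

The next lemma is the key step.

**Lemma 10** *Let $i\in[0,h]$. On some rectangle, let $A^+$ and $A^-$ be $(d,w)$-tame at level $i$, and suppose that $A^+(\xi,\eta)=A^-(\xi,\eta)$ whenever $\xi\equiv_i\eta$. Then, on this rectangle,*

$$
\operatorname{rk}_+\Big(P_i^+A^+-P_i^-A^-+6w\sum_{s=1}^iR_s\Big)=O(hdM^2L^i).
$$

**Proof.** All rows and columns below belong to the given rectangle. For $i=0$ the matrix is zero, so let $i\ge1$.

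The matrices $6wR_i^\pm\pm(1-E_i)P_i^\pm A^\pm$ have nonnegative rank $O(dML^i)$, by Lemma 3 applied to each basic rectangle. It remains to absorb $E_i(P_i^+A^+-P_i^-A^-)$ using the levels $s<i$.

Write $A^\pm=\langle f^\pm,g^\pm\rangle$, and put $f=(f^+,f^-)$ and $g=(g^+,-g^-)$. For a square $Q$ of level $i$, let $\Pi_Q$ be the orthogonal projection onto the span of $\{f(\xi):\xi\in Q\}$. By hypothesis, $\langle f(\xi),g(\eta)\rangle=0$ for $\xi,\eta\in Q$. Hence

$$\Pi_Qf(\xi)=f(\xi)\quad(\xi\in Q),\qquad\Pi_Qg(\eta)=0\quad(\eta\in Q).\tag{9}$$

For a pair $(\xi,\eta)$, let $Q=Q(\xi,\eta)$ be the square common to the $\approx_i^-$-class of $\xi$ and the $\approx_i^+$-class of $\eta$. Put

$$H(\xi,\eta)=\langle f(\xi),\Pi_Q\,g(\eta)\rangle+A^-(\xi,\eta),$$

and put $H(\xi,\eta)=0$ if there is no such square.

We have $\xi\in Q$ exactly when $\xi\approx_i^+\eta$, and then $H=A^+$ by (9). We have $\eta\in Q$ exactly when $\xi\approx_i^-\eta$, and then $H=A^-$. Therefore

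$$
\begin{aligned}
E_i(P_i^+A^+-P_i^-A^-)&=H\,\mathbf 1(\xi\in Q)-H\,\mathbf 1(\eta\in Q)\\
&=H\,\mathbf 1(\eta\notin Q)-H\,\mathbf 1(\xi\notin Q).
\end{aligned}
$$

Split $H\,\mathbf 1(\xi\notin Q)=\sum_sH_s$ according to the least level $s$ at which $\xi$ and $Q$ lie in different squares. By Lemma 9, only levels $s<i$ occur, and the support of $H_s$ is contained in that of $R_s^+$.

Partition the support of $R_s^+$ by fixing $k_s$ and the $\approx_i^+$-class of $\eta$. This gives at most $M^2L^i$ rectangles. On each of them, the square $Q$, and whether it exists, depend on $\xi$ alone. Thus each row of $H_s$ on such a rectangle is either zero or given by

$$H_s(\xi,\eta)=\big\langle(\Pi_Qf(\xi),f^-(\xi)),\ (g(\eta),g^-(\eta))\big\rangle .$$

So $H_s$ is $(3d,3w)$-tame at level $s$ on the rectangle. By Lemma 3,

$$\operatorname{rk}_+(6wR_s^+-H_s)=O(dM^2L^i).$$

The term $H\,\mathbf 1(\eta\notin Q)$ is absorbed by the matrices $6wR_s^-$ in the same way. We use Lemma 9 with both the signs and the roles of $\xi,\eta$ exchanged, and fix $j_s$ and the $\approx_i^-$-class of $\xi$. Then $Q$ depends on $\eta$ alone, and we apply $\Pi_Q$ to $g(\eta)$. Summing over $s$ completes the proof. ∎

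### 6.3 The factorization

A *sector* of level $i$ is the rectangle of all pairs $(\xi,\eta)$ with prescribed digits $j_i,r_i,k_i,p_i$. There are at most $M^4$ sectors of each level.

**Lemma 11** *For each $i\in[1,h]$ there is a matrix $B_i$ such that*

$$B_i=S\,\mathbf 1(\xi\not\equiv_i\eta)-2K_i\Lambda_i^+\Gamma_i\qquad\text{whenever }\xi\equiv_{i-1}\eta,\tag{10}$$

*and such that, on each sector of level $i$, $B_i$ is $(O(M^{h-i}),2\gamma)$-tame at level $i-1$ with nonnegative vectors $f,g$.*

**Proof.** Fix a sector and a square $Q$ of level $i-1$. Let $T_Q$ be the right side of (10), restricted to the rows and columns of the sector that lie in $Q$. These rows lie in one square of level $i$, and so do these columns. There are four cases.

1. If $j_i=k_i$ and $r_i=p_i$, then $T_Q=0$.
2. If $j_i\ne k_i$ and $\Lambda_i^+=1$, then $r_i-p_i=j_i-k_i$ by (d). Hence $T_Q=|c_j-c_k|-2K_i\rho_i(j)\rho_i(k)$, which is nonnegative by (c).
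3. If $j_i\neq k_i$, $r_i\ne p_i$ and $\Lambda_i^+=0$, then $T_Q$ is identically $0$ or identically $|c_j-c_k|$.
4. If exactly one of $j_i=k_i$ and $r_i=p_i$ holds, then $T_Q$ is $|c_j-c_k|$ times the indicator of a comparison of $j$ with $k$, or of $r$ with $p$. The comparison involves at most $M^{h-i}$ values.

Using Lemma 2 in the last case, $T_Q$ is always supported on $O(M^{h-i})$ disjoint rectangles, with every row and column in at most $\gamma$ of them. On each rectangle, $c_j-c_k$ has constant sign, so every column of $T_Q$ is a nonnegative affine function of $c_j$ by (b). Interpolating between the smallest and the largest $c_j$ writes $T_Q$ on the rectangle as a sum of two nonnegative terms $\alpha(\xi)\beta(\eta)$.

Each term is at most $|c_j-c_k|\le\rho_{i-1}(j)\rho_{i-1}(k)$. Scale each nonzero term so that $\max_\xi\alpha(\xi)/\rho_{i-1}(j)=1$. Then also $\beta(\eta)\le\rho_{i-1}(k)$.

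Numbering the terms gives nonnegative vectors $f(\xi),g(\eta)$ of dimension $O(M^{h-i})$ with $\langle f,g\rangle=T_Q$. Each vector has at most $2\gamma$ nonzero coordinates. Do this for every $Q$, padding with zeros to a common dimension, and define $B_i=\langle f,g\rangle$ on the whole sector. ∎

**Proposition 12** *Every quadrant matrix of order $N\ge2$ has nonnegative rank at most $N2^{O((\log N)^{2/3})}$.*

**Proof.** Let $j^{>i}=(j_{i+1},\dots,j_h)$, and similarly for $k,r,p$. Comparing these strings lexicographically, define for $i\in[0,h]$

$$
\Phi_i=\det(v_i(j),v_i(k))\,\big(\mathbf 1(j^{>i}>k^{>i})-\mathbf 1(r^{>i}<p^{>i})\big),\qquad F_i=P_i^+\Phi_i.
$$

By (1) and (b), $\Phi_i=S$ whenever $\xi\equiv_i\eta$. Moreover, $F_0=S$ and $F_h=0$.

By Lemma 2, each of the two indicators is an inner product of 0/1 vectors of dimension at most $2M^{h-i}$ with at most $\gamma$ ones. The determinant is an inner product of vectors in $\mathbb R^2$ with norms at most $\rho_i(j)$ and $\rho_i(k)$. Taking tensor products shows that $\Phi_i$ is $(8M^{h-i},2\gamma)$-tame at level $i$.

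For $i\in[1,h]$, put

$$
A_i^+=\Phi_{i-1}-\Lambda_i^+E_i\Phi_i-K_i\Lambda_i^+\Gamma_i-B_i,\qquad A_i^-=K_i\Lambda_i^-\Gamma_i .
$$

Suppose that $\xi\equiv_{i-1}\eta$. Then (d) gives $\Lambda_i^+=\Lambda_i^-$ and $\Lambda_i^+E_i=\mathbf 1(\xi\equiv_i\eta)$. Together with (10), this shows that $A_i^+=A_i^-$ on such pairs.

On a sector of level $i$, the matrix $E_i$ is constant. Since $6\gamma\le K_i$ and $M\le L$, both $A_i^+$ and $A_i^-$ are $(O(L^{h-i+1}),2K_i)$-tame at level $i-1$ on the sector. Define

$$
Z_i=P_{i-1}^+A_i^+-P_{i-1}^-A_i^-=F_{i-1}-E_iF_i-K_iR_i-P_{i-1}^+B_i.\tag{11}
$$

Applying Lemma 10 at level $i-1$ to each sector gives

$$
\operatorname{rk}_+\Big(Z_i+12K_i\sum_{s=1}^{i-1}R_s\Big)=O(hM^6L^h).\tag{12}
$$

Now substitute (11) into $S=\sum_{i=1}^h(F_{i-1}-F_i)$, and use the identity $K_s=6\gamma+12\sum_{i>s}K_i$. We obtain

$$
S=\sum_{i=1}^hP_{i-1}^+B_i\ +\ \sum_{i=1}^h\Big(Z_i+12K_i\sum_{s=1}^{i-1}R_s\Big)\ +\ \sum_{i=1}^h\Big(6\gamma R_i-(1-E_i)P_i^+\Phi_i\Big).
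$$

We bound the nonnegative ranks of the terms in the three sums.

- In the first sum, use the nonnegative vectors of Lemma 11 on each sector and each class of $\sim_{i-1}^+$. This gives $O(M^4L^{i-1}M^{h-i})$ per term.
- The terms of the second sum are bounded by (12).
- In the third sum, apply Lemma 3 to each basic rectangle of $R_i^+$, and note that $\operatorname{rk}_+R_i^-\le ML^i$. This gives $O(ML^iM^{h-i})$ per term.

Altogether,

$$\operatorname{rk}_+S=O(h^2M^6L^h)=M^h\,2^{O(h^2)}=N\,2^{O((\log N)^{2/3})}.\qquad∎$$

Thus $\omega(N)=2^{O((\log N)^{2/3})}$, and Proposition 7 yields the main result.

**Theorem 13** *For all $n\ge2$ and all nonnegative real capacities $a$ and $b$, the polytope $\operatorname{conv}(X)$ has a linear programming extended formulation with at most $n\,2^{O((\log n)^{2/3})}$ inequalities.*

## 7 Conclusion

The worst-case extension complexity of fixed-charge transportation on a path is $n^{1+o(1)}$, and it is not $O(n)$. Both statements hold with or without additional edge capacities. In particular, no choice of real data gives a lower bound of the form $n^{1+\epsilon}$ with fixed $\epsilon>0$.

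The factor left between our two bounds is a question about a single family of matrices. By Proposition 7, a polylogarithmic bound on $\omega$ would give formulations of size $n(\log n)^{O(1)}$. We do not know whether such a bound holds, even for equally spaced $c_j$.

Our formulation is not intended for computation. Its constants are large, and its equations may be dense, whereas the formulations of [VV10] have $O(n^2)$ nonzero coefficients. It remains open whether $n^{1+o(1)}$ nonzero coefficients suffice for arbitrary capacities.
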